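# Multi–Instantons and an Exact Triple Product for Painlevé I

Claude

*Autonomous unpublished manuscript*

**Abstract.** At leading order in the string coupling, the sum over instanton sectors of a two–cut matrix model is a theta function, and it factorizes by Jacobi's triple product identity. We prove that in two–dimensional quantum gravity such a factorization holds exactly. For every finite value of the cosmological constant and every non–integer filling, the Painlevé I tau function is a convergent triple product in the instanton fugacity. Its factors and its normalization are given by Stokes multipliers of the cubic oscillator. Written as a resultant, the formula covers all solutions, up to the $\mathbb Z_5$ symmetry. We deduce a convergent sum over Young diagrams for the partition function at fixed non–integer filling. In the one–cut limit, and away from the poles of the tritronquée solution, the instanton gas is an ideal Fermi gas with one level for each eigenvalue of the PT–symmetric cubic oscillator. We also determine its amplitudes at large instanton number and fixed coupling.

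## 1. Introduction

Instantons in matrix models are eigenvalues which tunnel between cuts, and the full partition function sums over all their numbers, with a fugacity $\zeta$. For two cuts and small $g_s$ this sum is a theta function [1]. Mariño, Schiappa and Weiss [2] used Jacobi's identity to write it as

$$
Z\approx Z^{(0)}\,\phi(q)\prod_{n=\frac12,\frac32,\dots}\big(1+\zeta\, e^{-A/g_s}q^{n}\big)\big(1+\zeta^{-1}e^{A/g_s}q^{n}\big),\qquad \phi(q)=\prod_{k\ge1}(1-q^k), \tag{1.1}
$$

and in this way defined the instanton expansion of the free energy. They also found that, in the one–cut limit, the $\ell$–instanton amplitude is of order $g_s^{\ell^2/2}$, and they called this gas ultra–dilute. Both results are characteristic of free fermions. The product (1.1) counts particles and holes, and a quadratic exponent is what one gets by filling $\ell$ equally spaced levels. In [2] the product is only a leading–order device. It is natural to ask whether it survives at finite coupling and, if so, what the levels are.

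In 2d gravity the partition function is the tau function of Painlevé I, and much is now known about the *sum* side of Jacobi's identity. Its Fourier structure was proposed in [3] and derived formally from topological recursion in [4]; see [5, 6] for recent developments. Using the normalization of Lisovyy and Roussillon [7], Iorgov, Iwaki, Lisovyy and Zhuravlov [8] showed that the Fourier coefficients are genuine entire functions. There these functions are defined through the transcendent itself, and the explicit expressions for them are asymptotic series. The same authors point out that no instanton–counting formula for them is known.

On the *product* side, what is known is the location of the zeros. Masoero [9] described them in terms of the cubic oscillator. For other Painlevé equations, the vanishing of the tau function is a blowup equation, which relates the self–dual and Nekrasov–Shatashvili (NS) partition functions implicitly [10]. One–sided Fermi gas formulae are also familiar from quantum mirror curves and special solutions of Painlevé III [11]. Zeros determine a function only up to the exponential of an entire function. A programme to obtain the Painlevé I tau function itself from spectral data of the oscillator is formulated, and left open, in [12].

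In this paper we prove a product formula for the general tau function, including its dependence on both monodromy parameters (Theorem 1). It states that *the tau function is a regularized resultant of two Stokes multipliers of the cubic oscillator*, with an elementary counterterm. To our knowledge this formula is new. It gives the Fourier coefficients of [8] as convergent sums over Young diagrams (Theorem 2), and it solves the ultra–dilute gas of 2d gravity (Theorem 3). No Borel summability is assumed.

Section 2 contains a finite $N$ prototype and the facts we need on the oscillator. In section 3 we state and prove the product formula. Section 4 applies it to multi–instanton amplitudes and ends with a formal test against the series of [2]. Two computations are left to appendices.

## 2. Matrix Models, Painlevé I and Oscillators

### 2.1 A Prototype: the Cubic Matrix Model

The mechanism is elementary at finite $N$. Take $V=\lambda^3/3-\lambda$, with its two independent contours $\mathcal C_1,\mathcal C_2$, and set $\langle f,g\rangle_I=\int_{\mathcal C_I}fg\,e^{-V/g_s}d\lambda/2\pi$. The operator

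$$
g_s\partial_\lambda^2-V'(\lambda)\partial_\lambda+(N-1)\lambda
$$

preserves the polynomials of degree less than $N$, and it is symmetric for both pairings. When its spectrum is simple, its eigenvectors $p_j$ therefore diagonalize both. Normalize them so that their coefficient matrix has unit determinant. The Hankel determinant for the contour $\mathcal C_1+\zeta\,\mathcal C_2$ becomes

$$
\sum_{\ell=0}^N\zeta^\ell Z(N-\ell,\ell)=\prod_{j=1}^{N}\big(\langle p_j,p_j\rangle_1+\zeta\langle p_j,p_j\rangle_2\big).
$$

The factors are labelled by the levels of a quasi–exactly solvable oscillator; compare [13]. We shall not use this identity, but it shows what to look for in the double–scaled theory.

### 2.2 Stokes Data and the Tau Function

We write Painlevé I and its Hamiltonian as

$$
u''=6u^2+t,\qquad H=\tfrac12u'^2-2u^3-tu .
$$

Every solution is meromorphic and has poles. At a pole $t=a$, with $s=t-a$,

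$$
u=\frac1{s^2}-\frac a{10}s^2-\frac16s^3+\frac E{28}s^4+O(s^6), \tag{2.1}
$$

and the pair $(a,E)$ determines the solution.

The cubic oscillator is

$$
-\psi''+(4\lambda^3+2t\lambda)\psi=E\psi. \tag{2.2}
$$

It has a solution $\psi_0\sim\lambda^{-3/4}\exp(-\frac45\lambda^{5/2}-t\lambda^{1/2})$ in $|\arg\lambda|<3\pi/5$, which is entire in $(t,E)$ [14]. With $\omega=e^{2\pi i/5}$, put

$$
\psi_k(\lambda;t,E)=e^{i\pi k/5}\,\psi_0(\omega^{-k}\lambda;\omega^{3k}t,\omega^{2k}E).
$$

Then $\psi_{k+5}=-\psi_k$, and the Wronskian $\mathrm{Wr}[\psi_k,\psi_{k+1}]$ equals $4i$. The Stokes multipliers are defined by $\psi_{k-1}+\psi_{k+1}=\sigma_k\psi_k$. We relabel them as $Y_j=\sigma_{3j}$, $j\in\mathbb Z_5$. They are entire, and they satisfy

$$
Y_j(t,E)=Y_0(\omega^{-j}t,\omega^jE),\qquad \overline{Y_j(t,E)}=Y_{-j}(\bar t,\bar E),\qquad Y_{j-1}Y_{j+1}=1+Y_j. \tag{2.3}
$$

We use the following known result (Theorems 1 and 3 of the second paper in [9], in our normalization).

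> *The solutions of Painlevé I are in bijection with the points $y\in\mathbb C^5$ satisfying $y_{j-1}y_{j+1}=1+y_j$. The solution labelled by $y$ has a pole with data $(a,E)$ if and only if $Y_j(a,E)=y_j$ for all $j$.*

If $y_j=0$ then $y_{j\pm1}=-1$, so every $y$ has two consecutive non–zero entries. These determine the other three. The symmetry $u(t)\mapsto\omega^2u(\omega t)$ shifts the index $j$. Up to this symmetry, every solution is thus described by

$$
y_0=-e^{2\pi i\nu},\qquad y_{-1}=-\zeta,\qquad (\nu,\zeta)\in\mathbb C\times\mathbb C^*. \tag{2.4}
$$

We call $\nu$ the filling and $\zeta$ the fugacity.

The equation $\partial_t\log\tau=H$ leaves a function of $(\nu,\zeta)$ undetermined. The standard way to fix it, up to a numerical constant, is to require $d\log\tau=\Theta$, where [7, 8]

$$
\Theta=H\,dt+\tfrac15\big(4t\,d_SH+3u'\,d_Su-2u\,d_Su'\big)-\nu\,d\log\zeta \tag{2.5}
$$

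and $d_S$ is the differential in $(\nu,\zeta)$ at fixed $t$.

We need some large $E$ asymptotics, of a classical type [14]. They involve the constants

$$
\alpha=\frac{\sqrt3\,\Gamma(\frac13)\Gamma(\frac16)}{5\cdot2^{2/3}\sqrt\pi},\qquad \beta=\frac{\sqrt3\,\Gamma(\frac23)\Gamma(\frac56)}{2^{1/3}\sqrt\pi},\qquad \alpha\beta=\frac{2\sqrt3\,\pi}5 .
$$

All estimates in this section are uniform for bounded complex $t$. By Cauchy's inequalities they may be differentiated in slightly smaller regions.

**Lemma 1.** *As $E\to\infty$ with $|\arg E|\le4\pi/5$,*

$$
\log Y_0=\alpha E^{5/6}+\beta tE^{1/6}+O(E^{-1/2}). \tag{2.6}
$$

*At $t=0$ the error term is $\frac\beta6E^{-5/6}+O(E^{-5/3})$. In the remaining sector $Y_0\to0$. Moreover, identically in $(t,E)$,*

$$
d\log Y_{j}\wedge d\log Y_{j+1}=i\pi\,dt\wedge dE. \tag{2.7}
$$

The proof is in appendix A. By (2.7), the data $(a,E)$ of any pole are local holomorphic coordinates on the space (2.4). Continuing from (2.1) along paths, we see that $u$ is meromorphic in $(t,\nu,\zeta)$. Its polar set $\mathcal P$ is a smooth hypersurface, given locally by $t=a(\nu,\zeta)$. Appendix B shows that near $\mathcal P$

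$$
\Theta=d\log(t-a)-\tfrac12E\,dt+\tfrac15(3E\,da-2a\,dE)-\nu\,d\log\zeta+O(t-a). \tag{2.8}
$$

### 2.3 The Levels

We define the *levels* to be the roots $E$, counted with multiplicity, of

$$
Y_0(t,E)=-e^{2\pi i\nu}. \tag{2.9}
$$

Let $w$ be large, with $|\arg(iw)|<3\pi/5$, and set

$$
X=(2\pi iw/\alpha)^{1/5}.
$$

By (2.6) and Rouché's theorem in the variable $E^{5/6}$, the equation $\log Y_0=2\pi iw$ has a unique large solution in $|\arg E|\le 4\pi/5$. It is simple, and

$$
E(t,w)=X^6-\frac{6\beta}{5\alpha}\,tX^2+O(w^{-2/5}). \tag{2.10}
$$

By Lemma 1, large roots of (2.9) have $\arg E\to\pm3\pi/5$. They are therefore the numbers

$$
E_n=E(t,\nu+n),\qquad n\in\mathbb Z+\tfrac12,\quad |n|\gg1 .
$$

From now on $n,m$ are half–odd integers and $L,M$ are integers.

**Lemma 2.** *For bounded $(t,\nu)$ and large $L$, there are exactly $2L$ levels besides the $E_n$ with $|n|>L$.*

*Proof.* Let $w-\nu$ run along the polygonal line with vertices $-L+iL/4$, $-L-iL$, $L-iL$, $L+iL/4$. Map this line by $E(t,\cdot)$, and close the image with a large arc crossing the negative axis. The resulting contour $\Gamma_L$ encloses precisely the levels in question.

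On the polygonal part, $1-Y_0/y_0=1+e^{2\pi i(w-\nu)}$. This is positive on the vertical sides and winds $2L$ times along the horizontal one. On the arc, $Y_0$ is small by Lemma 1. The argument principle gives the count. ∎

We label these $2L$ levels as $E_n$, $|n|<L$, in any order. By the residue theorem on $\Gamma_L$, symmetric polynomials in the values $Y_{-1}(t,E_n)$, $|n|<L$, are holomorphic in $(t,\nu)$.

Next define $B(t,w)=-\log Y_{-1}(t,E(t,w))$ and $\kappa=-i\sqrt3\,\beta$. From (2.3) and (2.6),

$$
\begin{aligned}
B(t,w)&=-(\sqrt3+i)\pi w+\kappa tX+O(w^{-3/5}), &&|\arg w|<\pi/10,\\
\log Y_1(t,E(t,w))&=-(\sqrt3-i)\pi w+\kappa tX+O(w^{-3/5}), &&|\arg(-w)|<\pi/10 .
\end{aligned} \tag{2.11}
$$

At $t=0$ the error term in $B$ is $-1/(10w)+O(w^{-2})$. Equation (2.7) says that

$$
\partial_tB=-\tfrac12\,\partial_wE. \tag{2.12}
$$

Hence, for large $w$ in the first sector, there is a function $W(t,w)$ with

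$$
dW=-\tfrac12E\,dt+B\,dw. \tag{2.13}
$$

It plays the role of an exact NS free energy. Integrate (2.13) first in $w$ at $t=0$, and then in $t$. For a suitable choice of the constant this gives $W=W_0+O(w^{-2/5})$, where

$$
W_0(t,w)=-\frac\pi2(\sqrt3+i)\,w^2-\frac12\,tX^6+\frac{3\beta}{10\alpha}\,t^2X^2-\frac1{10}\log w. \tag{2.14}
$$

## 3. The Exact Triple Product

### 3.1 General Formulae

To the level $E_n$ we attach the weight

$$
\mu_n=\frac1{Y_{-1}(t,E_n)}=\frac{Y_1(t,E_n)}{1-e^{2\pi i\nu}}. \tag{3.1}
$$

For $\nu\notin\mathbb Z$ the weights are finite and non–zero. Their inverses are finite for all $\nu$.

**Theorem 1.** *The limit*

$$
\tau(t|\nu,\zeta)=\lim_{L\to\infty}e^{W_0(t,\nu+L)}\,\zeta^{-L}\prod_{|n|<L}\big(\zeta+Y_{-1}(t,E_n)\big) \tag{3.2}
$$

*exists locally uniformly on $\mathbb C\times\mathbb C\times\mathbb C^*$, and it satisfies $d\log\tau=\Theta$. It is thus the normalized tau function of the solution (2.4), and $u=-\partial_t^2\log\tau$. For $\nu\notin\mathbb Z$,*

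$$
\boxed{\ \tau(t|\nu,\zeta)=\Phi\prod_{n=\frac12,\frac32,\dots}\big(1+\zeta\mu_n\big)\big(1+\zeta^{-1}\mu_{-n}^{-1}\big),\qquad \Phi=\lim_{L\to\infty}\frac{e^{W_0(t,\nu+L)}}{\mu_{1/2}\,\mu_{3/2}\cdots\mu_{L-1/2}}\ } \tag{3.3}
$$

Formula (3.2) is the resultant, in $E$, of $Y_0-y_0$ and $Y_{-1}-y_{-1}$. It only involves the linear equation (2.2) at the given value of $t$. Formula (3.3) is a rearrangement of it, valid for any ordering of the low levels.

In the proof, $\tau$ denotes the right–hand side of (3.2), and

$$
\delta=d\log\tau-\Theta .
$$

We show in turn that $\delta$ is holomorphic, that its coefficients do not depend on $\zeta$, and that they vanish. Coefficients of one–forms always refer to the basis $dt,d\nu,d\log\zeta$.

### 3.2 Convergence and Zeros

By (2.11), $\partial_w^2B=O(w^{-9/5})$. For large $\operatorname{Re}w$ and bounded $\operatorname{Im}w$ we may therefore define

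$$
\log\widehat\Phi(t,w)=W(t,w)+\sum_{n>0}\Big[\int_{n-1/2}^{n+1/2}B(t,w+v)\,dv-B(t,w+n)\Big]=W(t,w)+O(w^{-4/5}). \tag{3.4}
$$

The partial sums are $W(t,w+L)-\sum_{0<n<L}B(t,w+n)$. Also by (2.11), $\mu_n$ and $\mu_{-n}^{-1}$ decay exponentially as $n\to+\infty$. Since $W-W_0\to0$, the limit (3.2) exists locally uniformly and is holomorphic. For any large $M$ it equals

$$
\tau=\widehat\Phi(t,\nu+M)\,\zeta^{M}\prod_{m>M}(1+\zeta\mu_m)\prod_{m<M}\big(1+\zeta^{-1}\mu_m^{-1}\big). \tag{3.5}
$$

Replacing $(\nu,M)$ by $(\nu+1,M-1)$ only relabels the levels, so

$$
\tau(t|\nu+1,\zeta)=\zeta^{-1}\tau(t|\nu,\zeta). \tag{3.6}
$$

Now $\tau$ vanishes exactly when some $E$ satisfies $Y_0(t,E)=y_0$ and $Y_{-1}(t,E)=y_{-1}$. These two equations imply $Y_j=y_j$ for all $j$. By the result quoted in section 2.2, the zero set of $\tau$ is $\mathcal P$.

The value of $E$ is unique, since it is a Laurent coefficient of $u$. If it is a simple root of (2.9), then exactly one factor in (3.5) vanishes, and $\partial_\zeta\tau\ne0$. This happens on a dense subset of $\mathcal P$, because $(a,E)$ are local coordinates there and $\partial_EY_0\not\equiv0$. Thus $\tau$ vanishes to first order along every component of $\mathcal P$, and $\tau/(t-a)$ is locally holomorphic and zero–free. By (2.8), $\delta$ is holomorphic on $\mathbb C\times\mathbb C\times\mathbb C^*$.

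### 3.3 Growth in the Fugacity

By continuity it suffices to prove $\delta=0$ over a fixed point $(t_0,\nu_0)$ with $\nu_0\notin\mathbb Z$. The idea is that, when $\zeta$ is very large or very small, the solution has a pole close to $t_0$, and this pole controls its size.

Let $\epsilon$ be the value of $1/X$ at $w=\nu_0+n$, so that $|\epsilon|$ is of order $|n|^{-1/5}$. Set

$$
q=-e^{-\pi\sqrt3}.
$$

Equations (2.10), (2.11) and (3.1) give, uniformly near $(t_0,\nu_0)$ as $n\to\pm\infty$,

$$
\epsilon^6E_n\to1,\qquad \epsilon\,\partial_t\log\mu_n=\kappa+O(|n|^{-4/5}),\qquad \partial_\nu\log\mu_n=O(1),\qquad \frac{\mu_{n+1}}{\mu_n}=q+O(|n|^{-4/5}). \tag{3.7}
$$

We trade $\zeta$ for the variable $\eta$ defined by

$$
e^\eta=-\zeta\,\mu_n(t,\nu).
$$

For bounded $\eta$, the second estimate in (3.7) and Rouché's theorem give a solution $a$ of $\log\mu_n(t,\nu)-\log\mu_n(a,\nu)=\eta$, with

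$$
t-a=\frac{\epsilon\,\eta}\kappa\,\big(1+O(|n|^{-4/5})\big). \tag{3.8}
$$

Then $1+\zeta\mu_n(a,\nu)=0$. Hence $u$ has a pole at $a$, with $E=E(a,\nu+n)$.

The rescaled function $U(s)=\epsilon^2u(a+\epsilon s)$ satisfies

$$
U''=6U^2+\epsilon^4a+\epsilon^5s,\qquad U=\frac1{s^2}-\frac{\epsilon^4a}{10}s^2-\frac{\epsilon^5}6s^3+\frac{\epsilon^6E}{28}s^4+\cdots .
$$

This Laurent series converges near $s=0$, locally uniformly in the parameters $(\epsilon^4a,\epsilon^5,\epsilon^6E)$. These parameters tend to $(0,0,1)$. By continuous dependence along paths, $U$ tends to the Weierstrass function with $g_2=0$, $g_3=1$, locally uniformly off its period lattice $\Lambda$.

Choose $r\in(0,1)$ so that the segment $r+i[-\pi,\pi]$ avoids $\kappa\Lambda$. Take $\eta$ in a small fixed neighbourhood of this segment and $\nu$ near $\nu_0$. By (3.8), at $t=t_0$ we have

$$
u=O(\epsilon^{-2}),\qquad u'=O(\epsilon^{-3}),\qquad H=O(\epsilon^{-6}).
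$$

Since $\partial_\nu\log\mu_n=O(1)$, these bounds hold on polydiscs of fixed size in $(\nu,\log\zeta)$. They therefore hold for the derivatives in (2.5) as well. We conclude that $\Theta=O(|n|^{6/5})$ at $(t_0,\nu_0)$, on the circle

$$
|\zeta\,\mu_n(t_0,\nu_0)|=e^r. \tag{3.9}
$$

The same bound holds for $d\log\tau$. To see this, use (3.5) with $M$ large and fixed.

- The factors with $|m|<M$ form a polynomial in $\zeta^{-1}$, with holomorphic coefficients and non–zero extreme coefficients. Together with the prefactor they contribute $O(1)$.
- For $|m|>M$, the last estimate in (3.7) keeps $|\zeta\mu_m|$ bounded away from $1$ on (3.9). Each such factor contributes $O(|m|^{1/5})$, with an additional geometric decay once $|m|>|n|$.

At $(t_0,\nu_0)$, each coefficient of $\delta$ is thus a holomorphic function of $\zeta\in\mathbb C^*$ which is $O(|\log|\zeta||^{6/5})$ on the circles (3.9). These circles tend to $\infty$ as $n\to+\infty$ and to $0$ as $n\to-\infty$. By Cauchy's inequalities, the coefficients are independent of $\zeta$.

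### 3.4 Fixing the Normalization

We may now evaluate $\delta$ at any convenient fugacity. We take $\eta=0$ and let $n\to+\infty$. Write $w=\nu+n$. First,

$$
\sum_{k\ge1}\Big(\Big|\frac{\mu_{n+k}}{\mu_n}-q^k\Big|+\Big|\frac{\mu_n}{\mu_{n-k}}-q^k\Big|\Big)=O(n^{-4/5}). \tag{3.10}
$$

Indeed, by (3.7) the terms with $k\le n/2$ are $O(k\,|2q|^kn^{-4/5})$, and the remaining terms have an exponentially small sum.

Use (3.5) with $M=n+\frac12$. The factor $m=n$ is $1-e^{-\eta}=2e^{-\eta/2}\sinh(\eta/2)$. By (3.4) and Taylor's formula,

$$
\log\widehat\Phi(t,w+\tfrac12)=W(t,w)+\tfrac12B(t,w)-\tfrac\pi8(\sqrt3+i)+O(n^{-4/5}).
$$

The combination $e^{B/2}\zeta^{1/2}e^{-\eta/2}$ is constant. With (3.8) and (3.10) we obtain

$$
\frac{\tau}{t-a}=c_n\,e^{W(t,w)}\,\zeta^nf(\eta)\,\big(1+O(n^{-4/5})\big),\qquad f(\eta)=\frac{\sinh(\eta/2)}\eta\prod_{k\ge1}(1-q^ke^\eta)(1-q^ke^{-\eta}),
$$

where $c_n\neq0$ is a constant.

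The error term is holomorphic in $(t,\nu,\eta)$ on a fixed neighbourhood of $(t_0,\nu_0,0)$, and $d\eta=O(n^{1/5})$. Its differential is therefore $O(n^{-3/5})$. The function $f$ is even, so $df=0$ at $\eta=0$. At this point $t=a$, and (2.13) gives

$$
d\log\frac\tau{t-a}=-\tfrac12E\,dt+B\,d\nu+n\,d\log\zeta+O(n^{-3/5}).
$$

Subtracting (2.8),

$$
\delta=B\,dw+w\,d\log\zeta-\tfrac15(3E\,da-2a\,dE)+O(n^{-3/5}),
$$

with $E$ and $B$ evaluated at $(a,w)$.

The definition of $a$ gives $d\log\zeta=-\partial_tB\,da-\partial_wB\,dw$. In particular $da=O(n^{-1/5})$. Using (2.12), and writing $\mathcal D=w\partial_w+\frac45t\partial_t$, we find

$$
\delta=(B-\mathcal DB)\,dw+\tfrac12\big(\mathcal DE-\tfrac65E\big)\,da+O(n^{-3/5}).
$$

The explicit terms of $B$ in (2.11) have degree $1$ under $\mathcal D$, and those of $E$ in (2.10) have degree $\frac65$. The two brackets are therefore $O(n^{-3/5})$ and $O(n^{-2/5})$, so $\delta=O(n^{-3/5})$. Since the coefficients of $\delta$ do not depend on $n$, they vanish. This proves Theorem 1. ∎

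## 4. Multi–Instanton Amplitudes

### 4.1 A Sum over Young Diagrams

Let $\mathcal Z(t,\nu)$ be the constant term of the Laurent series of $\tau$ in $\zeta$. It is entire on $\mathbb C^2$, and (3.6) recovers the Fourier series of [8],

$$
\tau(t|\nu,\zeta)=\sum_{\ell\in\mathbb Z}\zeta^\ell\,\mathcal Z(t,\nu+\ell).
$$

So $\mathcal Z$ is the exact partition function at fixed filling.

**Theorem 2.** *For $t\in\mathbb C$ and $\nu\notin\mathbb Z$,*

$$
\mathcal Z(t,\nu)=\Phi\sum_{R}\ \prod_{(i,j)\in R}\frac{\mu_{j-i+1/2}}{\mu_{j-i-1/2}}, \tag{4.1}
$$

*where the sum runs over all Young diagrams and converges absolutely. Moreover, as $\ell\to+\infty$, locally uniformly in $(t,\nu)\in\mathbb C^2$,*

$$
\mathcal Z(t,\nu+\ell)=\frac{e^{W_0(t,\nu+\ell)}}{\phi(-e^{-\pi\sqrt3})}\,\big(1+O(\ell^{-2/5})\big). \tag{4.2}
$$

*Proof.* The expansion of (3.3) converges absolutely. A term of degree zero in $\zeta$ has the form $\Phi\prod_{i=1}^d\mu_{a_i+1/2}/\mu_{-b_i-1/2}$, with integers $a_1>\dots>a_d\ge0$ and $b_1>\dots>b_d\ge0$. These are the Frobenius coordinates of a diagram $R$. Along its $i$–th principal hook the content runs from $-b_i$ to $a_i$, so the product in (4.1) telescopes to this term.

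For (4.2), take $M=\ell$ in (3.5), and set $n=\ell-\frac12$ and $v=\zeta\mu_n$. In (3.10) the low and negative levels enter only through their inverse weights. That estimate therefore holds locally uniformly for all $(t,\nu)$, including integer $\nu$. On $|v|=1$ it gives

$$
\frac{\zeta^{-\ell}\,\tau}{\widehat\Phi(t,\nu+\ell)}=\prod_{k\ge1}(1+vq^k)(1+v^{-1}q^{k-1})+O(\ell^{-4/5}).
$$

By Jacobi's identity the constant term of this product is $1/\phi(q)$. Now use (3.4) and $W=W_0+O(w^{-2/5})$. ∎

The sum in (4.1) deforms $\sum_Rq^{|R|}=1/\phi(q)$. It is the exact counterpart of the factor which [2] attributes to instanton/anti–instanton interactions. In gauge theory language, (4.1) expresses the self–dual partition function explicitly through NS data.

### 4.2 The One–Cut Limit as a Fermi Gas

Set $\nu=0$, so that $y_1=0$. In the variable $z=-6^{-1/5}\omega^{-1}t$, the function $6^{2/5}\omega^2u$ solves the string equation in the normalization of [2]. The solutions with $y_1=0$ form the tronquée family asymptotic to $\sqrt z$ as $z\to+\infty$. The coefficient of the one–instanton exponential is proportional to $\zeta$, and $\zeta=0$ is a tritronquée solution [15].

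The equation $Y_1(t,E)=0$ says that $-\omega E$ is an eigenvalue of the PT–symmetric operator

$$
-\partial_v^2+i\,(4v^3+2\cdot6^{1/5}zv)\qquad\text{on }L^2(\mathbb R). \tag{4.3}
$$

**Theorem 3.** *(a) Suppose that $t$ is not a pole of the tritronquée solution $y_1=y_{-1}=0$. Then $\tau(t|0,\zeta)$ is entire in $\zeta$ and non–zero at $\zeta=0$, and*

$$
\sum_{\ell\ge0}\zeta^\ell Z^{(\ell)}:=\frac{\tau(t|0,\zeta)}{\tau(t|0,0)}=\prod_{E:\;Y_1(t,E)=0}\Big(1+\frac\zeta{Y_{-1}(t,E)}\Big), \tag{4.4}
$$

*with zeros counted with multiplicity. At any such fixed $t$,*

$$
\lim_{\ell\to\infty}\frac{Z^{(\ell+1)}Z^{(\ell-1)}}{(Z^{(\ell)})^2}=-e^{-\pi\sqrt3}. \tag{4.5}
$$

*(b) If $G_2$ is the Barnes function, then $\mathcal Z(t,\nu)/G_2(1+\nu)$ is entire on $\mathbb C^2$.*

*Proof.* At $\nu=0$ the levels are the zeros of $1+Y_0=Y_1Y_{-1}$. By (2.11), the large levels with $n>0$ are zeros of $Y_1$ only, and those with $n<0$ are zeros of $Y_{-1}$ only.

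The number of zeros of $Y_1$ inside $\Gamma_L$ depends continuously on $t$, so it is constant on any given disc once $L$ is large. At $t=0$, complex conjugation preserves $\Gamma_L$ and exchanges the zeros of $Y_1$ and $Y_{-1}$. By Lemma 2, each function has exactly $L$ zeros inside $\Gamma_L$.

Under the hypothesis on $t$, the two functions have no common zero. We label the zeros of $Y_1$ by $n>0$ and those of $Y_{-1}$ by $n<0$. For small $\nu$ we label the nearby levels in the same way. Then (3.2) reads

$$
\tau=\Phi\prod_{n>0}\Big(1+\frac\zeta{Y_{-1}(t,E_n)}\Big)\Big(1+\frac{1-e^{2\pi i\nu}}{\zeta\,Y_1(t,E_{-n})}\Big).
$$

Near $\nu=0$ the factor $\Phi$ is bounded and non–zero, and the sums $\sum_{n>0}|Y_{\mp1}(t,E_{\pm n})|^{-1}$ are bounded. Setting $\nu=0$ gives (4.4). Since $Z^{(\ell)}=\mathcal Z(t,\ell)/\mathcal Z(t,0)$, the limit (4.5) follows from (4.2) and (2.14).

The same product shows that $\mathcal Z(t,\nu-\ell)$, the coefficient of $\zeta^{-\ell}$, is $O(\nu^\ell)$. So $\mathcal Z(t,\cdot)$ vanishes to order at least $\ell$ at $-\ell$. This holds for a dense set of $t$, and hence for all $t$. The zeros of $G_2(1+\nu)$ are the points $-\ell$, with order $\ell$, which proves (b). ∎

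The gas is thus an ideal Fermi gas, with complex weights, on the spectrum of (4.3). The amplitude $Z^{(\ell)}$ is the $\ell$–th elementary symmetric function of the $\mu_n$, and the coefficient of $\zeta^\ell$ in the free energy is exactly

$$
\frac{(-1)^{\ell-1}}\ell\sum_{n>0}\mu_n^\ell .
$$

The large $\ell$ behaviour is very different from the weak–coupling one. With $x=z^{-5/4}/\sqrt3$, the leading amplitudes of [2] give $-\ell x/96$ for the ratio in (4.5), which grows without bound. The exact ratio tends to a number independent of the coupling. On the other hand, part (b) shows that the zeros of the Barnes function, which [2] introduced as a regulator, persist at finite coupling.

### 4.3 A Test at Weak Coupling

The following comparison is formal, and none of the proofs depends on it. The perturbative levels of $\frac12p^2+\frac12v^2+gv^3$ are [16]

$$
\mathcal E=n-g^2\Big(\frac{15}4n^2+\frac7{16}\Big)-g^4\Big(\frac{705}{16}n^3+\frac{1155}{64}n\Big)-g^6\Big(\frac{115755}{128}n^4+\frac{209055}{256}n^2+\frac{101479}{2048}\Big)-\cdots
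$$

for $n=\frac12,\frac32,\dots$. Expanding (4.3) around the relevant critical point gives $g^2=-x/12$, and (2.12) becomes $\partial_x\log\mu_n=\frac8{5x^2}\partial_n\mathcal E$. We fix the integration constants from the leading amplitudes of [2]. In terms of their variable $\xi\propto x^{1/2}e^{-8/(5x)}$,

$$
\mu_n=\xi\,\big(n-\tfrac12\big)!\,\Big(-\frac x{96}\Big)^{n-\frac12}\exp\Big(-\frac{564n^2+77}{384}\,x+\frac{30868n^3+13937n}{18432}\,x^2+\cdots\Big).
$$

Each level costs one more power of $x$ than the previous one, so ultra–diluteness is the exclusion principle. Multiplying out the first three factors,

$$
\prod_{n>0}(1+\mu_n)=1+\xi-\frac{\xi(2\xi+111)}{192}\,x+\frac{\xi(1048\xi+19299)}{24576}\,x^2+\cdots .
$$

These are precisely the polynomials $Z_0,Z_1,Z_2$ obtained in [2] from the nonlinear string equation.

## 5. Conclusions and Outlook

We have shown that the factorization (1.1) has an exact form in 2d gravity. The geometric progression $e^{-A/g_s}q^n$ is replaced by the values of one Stokes multiplier on a level set of another. The prefactor $Z^{(0)}\phi(q)$ is replaced by the regularized product of these values.

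The proof has three ingredients: an oscillator attached to each zero of the tau function, its WKB asymptotics, and the elliptic behaviour of the solution near a pole of high energy. The other Painlevé equations have analogues of all three, so we expect similar products for them. For Painlevé VI this would express $c=1$ conformal blocks as sums over a single Young diagram, with weights built from classical blocks. We have not proved these extensions. With three or more cuts there are several fugacities, and it would be interesting to know what replaces the resultant.

## Appendix A. Asymptotics of the Stokes Multipliers

We prove Lemma 1. Suppose first that $|\arg E|\le2\pi/5$. On the line $\lambda=iv$, equation (2.2) is $\chi''=P\chi$, where

$$
P=P_0-2itv,\qquad P_0=E+4iv^3 .
$$

Here $\operatorname{Re}P_0>0$, $|P_0|\ge c(|E|+|v|^3)$, and $P/P_0=1+O(E^{-2/3})$. Hence $\operatorname{Re}\sqrt P>0$ on the whole real line, and by scaling

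$$
\int_{\mathbb R}\big|P^{-1/4}(P^{-1/4})''\big|\,dv=O(E^{-5/6}).
$$

The Liouville–Green theorem [17, Ch. 6] gives solutions $\chi_\pm\sim P^{-1/4}\exp(\mp\int_0^v\sqrt P)$ as $v\to\pm\infty$, with $\mathrm{Wr}_v[\chi_+,\chi_-]=2+O(E^{-5/6})$. Comparing asymptotics,

$$
\psi_{\pm1}(iv)=\sqrt2\,e^{\pm i\pi/4}\,e^{I_\pm}\chi_\pm(v).
$$

Here $I_\pm$ is the finite part of $\int\sqrt P\,dv$ over the corresponding half–line, obtained by dropping the terms in $|v|^{5/2}$ and $|v|^{1/2}$. Since $Y_0=\mathrm{Wr}_\lambda[\psi_{-1},\psi_1]/4i$, we get

$$
\log Y_0=I_++I_-+O(E^{-5/6}).
$$

Now $\sqrt P=P_0^{1/2}-itvP_0^{-1/2}+O(v^2|P_0|^{-3/2})$, and the last term integrates to $O(E^{-1/2})$. The first two terms are evaluated by rotating each half–line and using

$$
\mathrm{f.p.}\int_0^\infty\frac{v^{k}\,dv}{(1+v^3)^{p}}=\frac{\Gamma(\frac{k+1}3)\,\Gamma(p-\frac{k+1}3)}{3\,\Gamma(p)} .
$$

They give $\alpha E^{5/6}$ and $\beta tE^{1/6}$. At $t=0$, the next order of the Liouville–Green expansion [17, Ch. 10] adds

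$$
\frac1{48}\int_{\mathbb R}\frac{P_0''}{P_0^{3/2}}\,dv=\frac\beta6E^{-5/6},
$$

with error $O(E^{-5/3})$.

To enlarge the sector, use $Y_0=(1+Y_{-1})/Y_{-2}$ together with (2.3). For $2\pi/5\le\arg E\le4\pi/5$, both functions on the right are covered by the case just treated, and $Y_{-1}$ is exponentially large. The identities $e^{\pm i\pi/3}-e^{\pm2\pi i/3}=1$ then reproduce the same expansions. For $4\pi/5\le\arg E\le\pi$, these expansions give

$$
\log|Y_{-1}|\le\big(\tfrac12+o(1)\big)\alpha|E|^{5/6},\qquad \log|Y_{-2}|\ge\big(\tfrac{\sqrt3}2+o(1)\big)\alpha|E|^{5/6},
$$

so $Y_0\to0$. The lower half–plane follows by conjugation.

Finally, the last relation in (2.3) shows that $d\log Y_j\wedge d\log Y_{j+1}$ is independent of $j$. At every point two consecutive $Y_j$ are non–zero, so this form equals $J\,dt\wedge dE$ with $J$ entire. By (2.3), $J(\omega^{-1}t,\omega E)=J(t,E)$. Differentiating (2.6) in $|\arg E|\le\pi/5$ gives

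$$
J\longrightarrow\tfrac56\,i\sqrt3\,\alpha\beta=i\pi\qquad(E\to\infty).
$$

By the symmetry this limit holds in all directions, and Liouville's theorem yields (2.7). ∎

## Appendix B. The Form $\Theta$ near a Pole

Use $(a,E)$ as coordinates on the space of solutions. From (2.1), with derivatives taken at fixed $t$,

$$
H=\frac1s-\frac E2+O(s^3),\qquad \partial_au=\frac2{s^3}+\frac a5s+\frac25s^2-\frac E7s^3+O(s^5),\qquad \partial_Eu=\frac{s^4}{28}+O(s^6).
$$

It follows that

$$
\begin{aligned}
3u'\partial_au-2u\,\partial_au'&=-\frac{4a}{s^2}-\frac9s+3E+O(s), &\qquad 4t\,\partial_aH&=\frac{4a}{s^2}+\frac4s+O(s),\\
3u'\partial_Eu-2u\,\partial_Eu'&=O(s), & 4t\,\partial_EH&=-2a+O(s).
\end{aligned}
$$

Inserting these in (2.5) gives (2.8).
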